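# Truthful Compensation in Network Utility Maximization When the Status Quo Depends on Local Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network center that prefers an allocation different from its users' optimum can offer to compensate them for the move. Existing subsidized exchanges take the users' optimum as given, although it is computed from their reports. We ask whether a truthful mechanism can depart from that optimum while leaving every user and the center, at every profile of valuations, as well off as a Groves mechanism does.

If all smooth, strongly concave valuations are possible, no deterministic mechanism can do so for any continuous objective of the center. No randomized mechanism can do so for any smooth concave objective, and concavity cannot be dropped.

For valuations that are also increasing, we obtain an exact criterion in two cases: the per-user caps are redundant, or the center's objective is a sum of concave per-user terms and a function of total usage. In these cases such a mechanism, randomized or not, exists if and only if every optimum of the center leaves resource unused. A curtailment mechanism then implements the center's optimum whenever the loss of the $N$ users is below $\Delta/N$, where $\Delta$ is the center's gain over its best full allocation. This threshold is optimal when no cap binds at that optimum.

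## I. Introduction

### A. Motivation

Gao, Zhao and Shen [1] study two allocation problems with local information. The user-centric problem (UCP) maximizes the sum of the users' valuations, and its solution $\mathbf x^\star$ can be found truthfully by a Groves mechanism. The network-centric problem (NCP) maximizes the center's valuation and has a different solution $\mathbf x^\dagger$. Their subsidized exchange mechanism (SEM) and its multiuser extension pay the users to move from $\mathbf x^\star$ toward $\mathbf x^\dagger$, so that nobody loses.

The two problems are treated separately there. In a network, however, the reports that determine $\mathbf x^\star$ also determine the compensation. A user who expects a subsidy may distort the status quo in order to be paid for leaving it. This raises the question studied here: *can one mechanism both find the status quo and compensate everybody for a departure from it?*

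### B. Related Works

Groves mechanisms [2] solve the UCP truthfully, and on convex domains they are the only mechanisms that do [3]. Efficient trade from a known endowment generally needs a subsidy [4], whose worst case is minimized in [5]. Type-dependent outside options are studied in [6], and status quo games in [7], both for one agent under a prior. Baseline inflation is a familiar problem in demand response, where [8] controls it by random selection and penalties on observed consumption.

The closest results concern dominance among truthful mechanisms. Guo *et al.* [9] compare Groves mechanisms with one another, so the allocation remains efficient. Börgers, Li and Wang [10] study dominance in the designer's payoff. Erdil [11] shows that a strategy-proof improvement of a random assignment cannot merely reshuffle objects. Alva and Manjunath [12] relate strategy-proof improvements for the agents to increased participation, and characterize the pivotal mechanism.

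In our problem the center has its own stake in the allocation. It can spend its gain on anyone, including users who have no use for the resource. We are not aware of an earlier result that decides when this freedom permits an improvement.

We use the envelope argument of [13], [14] and Myerson's integration by parts against a weight on types [13]. Our positive mechanism is an affine maximizer in the sense of [15].

### C. Our Contributions

First, we prove impossibility when valuations need not be increasing. The result covers deterministic mechanisms for every continuous objective of the center, and randomized mechanisms for every smooth concave objective. For a nonconcave objective, we give a lottery mechanism that succeeds where every deterministic one fails.

Second, for increasing valuations, we show that compensation is possible exactly when the center strictly prefers to leave resource unused. Exchanges, which keep the resource fully allocated, cannot be compensated. Both statements allow randomization. They hold for every continuous objective if the caps are redundant, and for a separable class of objectives under arbitrary caps.

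Third, we give a curtailment mechanism for increasing valuations. Its implementation threshold is optimal when no cap binds at $\mathbf x^\dagger$.

## II. System Model

### A. Valuation and Local Information

The set of users is $\mathcal U=\{1,\dots,N\}$, with $N\ge2$. Each user has a cap $c>0$, and the total resource is $X$, where $0<X\le Nc$. The feasible allocations and the full allocations are

$$K=\Big\{\mathbf x\in[0,c]^N:\sum_i x_i\le X\Big\},\qquad F=\Big\{\mathbf x\in K:\sum_i x_i=X\Big\}.$$

The valuation $v_i$ of user $i$ is local information. We consider two domains:

$$\mathcal V=\{v\in C^2[0,c]:v(0)=0,\ v''<0\text{ on }[0,c]\},\qquad \mathcal V_+=\{v\in\mathcal V:v'>0\text{ on }[0,c]\}.$$

The domain $\mathcal V_+$ models objectives such as data rate. The domain $\mathcal V$ also permits objectives that peak below the cap. We write $\|\cdot\|$ for the supremum norm.

### B. The User-Centric Problem

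For a profile $v=(v_1,\dots,v_N)$, let

$$W(v)=\max_{\mathbf x\in K}\sum_i v_i(x_i),$$

with unique maximizer $\mathbf x^\star=\mathbf x^\star(v)$. On $\mathcal V_+$, we always have $\mathbf x^\star\in F$.

The *benchmark* is any fixed Groves mechanism. It allocates $\mathbf x^\star$ and pays user $i$

$$t_i^0=\sum_{j\ne i}v_j(x_j^\star)-h_i(v_{-i}).$$

The results do not depend on the functions $h_i$.

### C. The Network-Centric Problem

The center has a publicly known continuous valuation $\nu$ on $[0,c]^N$. Let $\mathbf x^\dagger$ maximize $\nu$ over $K$, and define

$$\Delta=\max_K\nu-\max_F\nu,\qquad \Omega=\max_K\nu-\min_K\nu .$$

Thus $\Delta>0$ exactly when every optimum of the center leaves resource unused.

## III. Mechanism and Incentive Compatibility

A mechanism maps each reported profile to a possibly random allocation $\mathbf x\in K$ and expected transfers $t_i$ to the users. These maps and the $h_i$ are assumed Borel measurable. No continuity is assumed.

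A mechanism is *dominant strategy incentive compatible* (DSIC) if truthful reporting maximizes $\mathbb E v_i(x_i)+t_i$, whatever the others report. By the revelation principle, this also covers multistage protocols in which truthful behavior is an ex post equilibrium.

The gains of user $i$ and of the center over the benchmark are

$$\pi_i=\mathbb Ev_i(x_i)+t_i-v_i(x_i^\star)-t_i^0,\qquad \pi_c=\mathbb E\nu(\mathbf x)-\nu(\mathbf x^\star)-\sum_i(t_i-t_i^0).$$

We call a mechanism

- *compensating* if it is DSIC and all these gains are nonnegative at every profile;
- an *exchange mechanism* if its allocation always lies in $F$;
- *trivial* if $\mathbf x=\mathbf x^\star$ with probability one at every profile.

Let $L=W(v)-\mathbb E\sum_iv_i(x_i)\ge0$ be the users' loss in valuation. Then

$$\pi_c+\sum_i\pi_i+L=\mathbb E\nu(\mathbf x)-\nu(\mathbf x^\star)\le\Omega. \tag{1}$$

A mechanism is trivial exactly when $L\equiv0$. A trivial compensating mechanism gives everybody zero gain.

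*Remark 1:* Running SEM after the benchmark is in general not DSIC. Let $N=2$ and $\mathbf x^\dagger\in F$. Suppose the first stage produces $\hat{\mathbf x}\in F$ with $\hat x_1>x_1^\dagger$, and user 2 is truthful. A successful SEM with parameter $\alpha$ pays user 1

$$v_2(x_2^\dagger)-v_2(\hat x_2)+\alpha\big(\nu(\mathbf x^\dagger)-\nu(\hat{\mathbf x})\big).$$

After adding the Groves transfer, the utility of user 1 is

$$v_1(x_1^\dagger)+v_2(x_2^\dagger)-h_1(v_2)+\alpha\big(\nu(\mathbf x^\dagger)-\nu(\hat{\mathbf x})\big).$$

As long as the exchange goes through, user 1 wants the status quo to be as bad for the center as possible.

The following standard facts are used throughout.

**Lemma 1:** Consider a DSIC mechanism and a profile with $v_j''\le-\kappa_j<0$ for all $j$. Let $v_i+d$ belong to the domain.

(a) For every $\mathbf z\in K$,

$$W(v)-\sum_jv_j(z_j)\ge\tfrac12\sum_j\kappa_j(z_j-x_j^\star)^2 .$$

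(b) With $\mathbf x$ and $\mathbf x^\star$ evaluated at $v$,

$$\pi_i(v_i+d,v_{-i})\ge\pi_i(v)+\mathbb Ed(x_i)-\big[W(v_i+d,v_{-i})-W(v)\big], \tag{2}$$

$$\pi_i(v_i+d,v_{-i})\ge\pi_i(v)+\mathbb Ed(x_i)-d(x_i^\star)-\frac{\|d'\|^2}{2\kappa_i}. \tag{3}$$

(c) We have $|\pi_i(v_i+d,v_{-i})-\pi_i(v)|\le2\|d\|$. For almost every $r\in(0,1)$, the derivative of $r\mapsto\pi_i(v_i+rd,v_{-i})$ equals $\mathbb Ed(x_i)-d(x_i^\star)$, evaluated at that profile.

*Proof:* See Appendix A.

## IV. Limits of Compensation under Arbitrary Caps

Remark 1 concerns one protocol. The next two theorems show that the obstacle is general.

**Theorem 1:** On $\mathcal V$, every deterministic compensating mechanism is trivial.

*Proof:* See Appendix B.

A user who is moved away from $x_i^\star$ would still gain if it reported a rigid preference for its new allocation. The proof makes the users rigid one at a time. Once all are rigid, nothing can be moved, and the center has no gain from which to pay.

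A rigid user dislikes lotteries, so this argument does not cover randomization. It also needs valuations outside $\mathcal V_+$. A different argument addresses both points when $\nu$ is smooth.

**Theorem 2:** Let $\nu$ be twice continuously differentiable on $[0,c]^N$. Consider a compensating mechanism, and assume that it is deterministic or that $\nu$ is concave. It is trivial in each of the following cases:

(i) the domain is $\mathcal V$;

(ii) the domain is $\mathcal V_+$ and it is an exchange mechanism;

(iii) the domain is $\mathcal V_+$ and $\nu$ is nondecreasing in each coordinate.

*Proof:* See Appendix C.

*Remark 2:* For randomized mechanisms, concavity cannot be dropped in case (i). See Example 1.

## V. Compensation with Increasing Valuations: Condition and Mechanism

In this section the domain is $\mathcal V_+$, mechanisms may be randomized, and $\nu$ need not be smooth or concave. For $R\subseteq\mathcal U$, let $(v_R,u)$ denote the profile in which the users in $R$ report according to $v$ and the others according to $u$.

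The first lemma shows that a mechanism cannot move users unless it rewards reports of almost no value. It is related in spirit to the participation argument of [12].

**Lemma 2:** Consider a compensating mechanism, a set $R\subseteq\mathcal U$, and profiles $u^k$ with $\max_j\|u_j^k\|\to0$. Suppose that $\pi_i(v_{R\setminus\{i\}},u^k)\to0$ for every $i\in R$ and every $v_{R\setminus\{i\}}$. Then $L(v_R,u^k)\to0$ for every $v_R$.

*Proof:* See Appendix D.

Small valuations can nevertheless determine the status quo. We use them to make the status quo as good as possible for the center, under either of two assumptions.

- **(A)** The caps are redundant, that is, $c\ge X$.
- **(B)** $\nu(\mathbf x)=\nu_0\big(\sum_ix_i\big)+\sum_i\nu_i(x_i)$, where all terms are continuous and $\nu_1,\dots,\nu_N$ are concave.

For $|R|c<X$, let $K_R$ and $F_R$ consist of the points of $K$ and $F$, respectively, with $x_i=c$ for all $i\in R$.

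**Lemma 3:** Under (A) or (B), there are profiles $u^k\in\mathcal V_+^N$ with $\max_j\|(u_j^k)'\|\to0$ and the following property. For every $R$ with $|R|c<X$, the maximizer $\mathbf z_R^k$ of $\sum_ju_j^k(x_j)$ over $F_R$ satisfies $\nu(\mathbf z_R^k)\to\max_{F_R}\nu$. If $\Delta=0$, then also $\max_{F_R}\nu=\max_{K_R}\nu$.

*Proof:* See Appendix E.

**Theorem 3:** Assume (A) or (B). On $\mathcal V_+$, a nontrivial compensating mechanism exists if and only if $\Delta>0$. Whatever the value of $\Delta$, every compensating exchange mechanism is trivial.

*Proof:* See Appendix F.

When $\Delta>0$, the center gains at least $\Delta$ by moving to $\mathbf x^\dagger$ from any possible status quo. The following mechanism bases its subsidy on this amount, which no report can affect.

> **Algorithm 1: Compensated Curtailment Mechanism (CCM)**
>
> 1. Collect the reports and compute $\ell(v)=W(v)-\sum_iv_i(x_i^\dagger)$.
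> 2. If $\ell(v)\ge\Delta/N$, run the benchmark.
> 3. Otherwise, allocate $\mathbf x^\dagger$ and pay each user $t_i=\sum_{j\ne i}v_j(x_j^\dagger)+\Delta/N-h_i(v_{-i})$.

**Theorem 4:** Let $\Delta>0$. Neither (A) nor (B) is assumed.

(i) The CCM is compensating and nontrivial on $\mathcal V_+$. Whenever it selects $\mathbf x^\dagger$, each user gains $\Delta/N-\ell>0$, and the center gains at least $(N-1)\ell>0$.

(ii) Suppose that $x_i^\dagger<c$ for all $i$. If a compensating mechanism on $\mathcal V_+$ selects $\mathbf x^\dagger$ with probability one whenever $\ell(v)<r$, then $r\le\Delta/N$.

*Proof:* See Appendix G.

*Remark 3:* Under (A) or (B), these results reverse the picture in [1]. There, exchanges are implemented from a given status quo, and Lemma 4 asserts that no truthful mechanism can specify a condition guaranteeing a reduction for all users. The CCM specifies such a condition, for example when $\nu=-\sum_ix_i$. The proof of that lemma considers four bargaining formats and does not cover the transfers used here.

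## VI. Application on Underlay D2D Communications

In the device-to-device (D2D) model of [1], $x_i$ is the transmit power of link $i$, and the center is a base station. One valuation used there is

$$\nu(\mathbf x)=a\exp\big(-|\mathbf x-\mathbf x^\dagger|_2^2/\sigma\big).$$

Suppose that links may have any valuation in $\mathcal V_+$.

If the target $\mathbf x^\dagger$ uses the whole power budget, Theorem 2 excludes every nontrivial deterministic compensating exchange. If the per-link limit is also redundant, Theorem 3 excludes every nontrivial compensating mechanism.

If the target lies at Euclidean distance $\delta>0$ from $F$, then $\Delta=a(1-e^{-\delta^2/\sigma})>0$, and the CCM applies.

The negative conclusions use the richness of $\mathcal V_+$. They need not hold if valuations are known to lie in a small parametric family.

## VII. Examples

Two exact examples show the role of the assumptions.

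*Example 1: A lottery can succeed when $\nu$ is not concave.* Take the domain $\mathcal V$, with $N=2$, $c=1$, $X=2$, and

$$\nu(\mathbf x)=1-x_1-x_2+3x_1x_2 .$$

Here $x_i^\star$ is the peak of $v_i$, and $t_i^0$ does not depend on $v_i$. Let $\beta\in\{0,1\}$ be a common coin with mean $1/8$, and put $\ell_i=v_i(x_i^\star)-\mathbb Ev_i(\beta)$. Call user $i$ *active* if $\ell_i\le1/64$ and $x_i^\star\le1/4$.

A user receives an offer exactly when the other user is active. The offer is the allocation $\beta$ and an extra payment of $1/64$. User $i$ is assigned an offer it receives if $\ell_i\le1/64$. In all other cases it keeps its benchmark outcome.

Each user obtains its best choice from a menu that its own report does not affect. Hence the mechanism is DSIC and $\pi_i\ge0$. For the center there are two cases to check.

- If both users take the offer, both are active. Then $\nu(\mathbf x^\star)\le1$ and $\mathbb E\nu(\beta,\beta)=9/8$, so $\pi_c\ge1/8-2/64>0$.
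- If only user $j$ takes it, the other user $i$ is active and received no offer. Thus $j$ is inactive, which forces $x_j^\star>1/4$. Hence $\pi_c=(1-3x_i^\star)(x_j^\star-1/8)-1/64\ge1/64$.

Small valuations with peaks below $1/4$ activate both users. The mechanism is therefore compensating and nontrivial, although Theorem 1 excludes every deterministic one.

*Example 2: Theorem 3 can fail without (A) and (B).* Take the domain $\mathcal V_+$, with $N=3$, $c=1$, $X=2$, and

$$\nu(\mathbf x)=-(x_1+x_2+2x_3-2)^2-x_3 .$$

The unique optimum is $(1,1,0)\in F$, so $\Delta=0$. Put $\mathbf b=(0,0,1)$ and $\ell_b=W(v)-v_3(1)$.

If $v_3'(1)\ge1/2$ and $\ell_b<1/2$, allocate $\mathbf b$. Pay each user $i\in\{1,2\}$ the amount $v_3(1)+1/2-h_i$, and pay user 3 its benchmark transfer. Otherwise run the benchmark.

A switch occurs only when $x_3^\star=1$. Indeed, if $x_3^\star<1$, the multiplier of the total constraint satisfies $\lambda\ge v_3'(1)$, and $\ell_b\ge\lambda(X-1)=\lambda$. So user 3 always has its benchmark outcome.

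Users 1 and 2 are truthful by the argument for Theorem 4(i), and each gains $1/2-\ell_b$ at a switch. Since $\nu(\mathbf b)-\nu(\mathbf x^\star)=1$, (1) gives $\pi_c=\ell_b>0$. A switch does occur when $v_3'(1)\ge1/2$ and $v_1,v_2$ are small.

## VIII. Conclusion

A status quo computed from reports changes which moves a center can pay for. For increasing valuations, under (A) or (B), the center can compensate a move exactly when it strictly prefers to leave resource unused. For general strongly concave valuations, no deterministic mechanism can compensate any move, and lotteries do not help when the center's objective is smooth and concave.

For increasing valuations with binding caps and a general objective, $\Delta>0$ is sufficient but not necessary. We have not determined the exact criterion in that case.

## Appendix

### A. Proof of Lemma 1

Part (a) follows from strong concavity and the optimality condition $\sum_jv_j'(x_j^\star)(z_j-x_j^\star)\le0$.

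A user with valuation $v_i+d$ can report $v_i$. Its utility is therefore at least that of type $v_i$ plus $\mathbb Ed(x_i)$. Subtracting the benchmark utilities $W-h_i$ gives (2). By (a),

$$W(v_i+d,v_{-i})-W(v)\le\max_\xi\Big[d(\xi)-\frac{\kappa_i}2(\xi-x_i^\star)^2\Big]\le d(x_i^\star)+\frac{\|d'\|^2}{2\kappa_i},$$

which gives (3).

Applying (2) in both directions gives the Lipschitz bound in (c). At a point of differentiability, applying (3) with small multiples of $d$ of both signs identifies the derivative. ∎

### B. Proof of Theorem 1

We prove the following claim by induction on $|R|$.

*Let $v^k$ be profiles in which the reports $v_i$, $i\in R$, are fixed, and $(v_j^k)''\le-k$ for $j\notin R$. Then $\mathbf x(v^k)-\mathbf x^\star(v^k)\to0$.*

For $j\notin R$, Lemma 1(a) and (1) give $\frac k2(x_j-x_j^\star)^2\le L\le\Omega$. This handles those coordinates and the case $R=\varnothing$.

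Fix $i\in R$, with $v_i''\le-\kappa_i$. Put

$$a_k=x_i(v^k),\qquad d_k(\xi)=ka_k^2-k(\xi-a_k)^2,\qquad w^k=(v_i+d_k,v^k_{-i}).$$

The induction hypothesis for $R\setminus\{i\}$ applies to $w^k$. By uniform continuity of $\nu$ and (1), $\pi_i(w^k)\to0$.

On the other hand, (2), Lemma 1(a) and $\pi_i(v^k)\ge0$ give

$$\pi_i(w^k)\ge\min_\xi\Big[\frac{\kappa_i}2\big(\xi-x_i^\star(v^k)\big)^2+k(\xi-a_k)^2\Big]=\frac{k\kappa_i}{2k+\kappa_i}\big(a_k-x_i^\star(v^k)\big)^2 .$$

Thus $a_k-x_i^\star(v^k)\to0$, proving the claim. For $R=\mathcal U$ the sequence is constant, which proves the theorem. ∎

### C. Proof of Theorem 2

Fix a profile $v$ with $v_i''\le-\kappa<0$ for all $i$. Consider the reports

$$w_i(\xi)=s_i\big(v_i(\xi)+y_i\xi\big),\qquad s_i>0,\quad y_i\in Y,$$

where $Y=\mathbb R$ in case (i) and $Y=[0,\infty)$ otherwise. At such a profile, put

$$D_i=\mathbb Ew_i(x_i)-w_i(x_i^\star),\qquad Z_i=\mathbb Ex_i-x_i^\star .$$

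Then $L=-\sum_iD_i$. By Lemma 1(c), $D_i=s_i\,\partial\pi_i/\partial s_i$ and $Z_i=s_i^{-1}\partial\pi_i/\partial y_i$ almost everywhere on each corresponding coordinate line.

*Step 1: Dependence on $y_i$.* Adding the two incentive constraints for two values of $y_i$ shows that $\mathbb Ex_i$ is nondecreasing in $y_i$.

Let $\mathbf z,\mathbf z'$ solve the UCP at $y_i,y_i'$, with all other parameters fixed. Adding Lemma 1(a) for the two profiles gives $|z_i-z_i'|\le|y_i-y_i'|/\kappa$.

Let $\lambda,\lambda'\ge0$ be the multipliers of the total constraint. For $j\ne i$, $z_j$ is the unique maximizer of $w_j(\xi)-\lambda\xi$, and likewise for $z_j'$. If $\lambda=\lambda'$, these coordinates agree. If $\lambda<\lambda'$, then $z_j'\le z_j$ for $j\neq i$, and $\sum_jz_j'=X\ge\sum_jz_j$. Hence $\sum_{j\ne i}|z_j-z_j'|\le|z_i-z_i'|$. The case $\lambda>\lambda'$ is symmetric.

So $\mathbf x^\star$ is $(2/\kappa)$-Lipschitz in $y_i$ in the $\ell^1$ norm, uniformly in all other parameters.

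*Step 2: A bound on the center's gain.* By assumption, $\mathbb E\nu(\mathbf x)\le\nu(\mathbb E\mathbf x)$. Put $g_i=\partial_i\nu(\mathbf x^\star)$. Taylor's theorem gives a constant $H>0$ such that

$$\nu(\mathbf x^\star+\mathbf q)-\nu(\mathbf x^\star)\le\sum_i(g_i+Hq_i)q_i$$

whenever $\mathbf x^\star+\mathbf q\in[0,c]^N$. In cases (i), (ii) and (iii), respectively, define

$$G_i=g_i+HZ_i,\qquad G_i=g_i+HZ_i+m,\qquad G_i=(g_i+HZ_i)^+,$$

where the constant $m$ is large enough to make $G_i\ge0$.

In each case, $\nu(\mathbb E\mathbf x)-\nu(\mathbf x^\star)\le\sum_iG_iZ_i$. In case (ii), this uses $\sum_iZ_i=0$. In case (iii), the coordinates with $g_i+HZ_i<0$ have $Z_i<0$, and we raise them to $x_i^\star$ before applying Taylor's bound. By (1),

$$\sum_i\pi_i\le\sum_i(D_i+G_iZ_i). \tag{4}$$

By Step 1, there are constants $C_1,C_2>0$, independent of the parameters, such that $|G_i|\le C_1$ and $G_i+C_2y_i$ is nondecreasing in $y_i$. Put $C=C_1+C_2$.

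*Step 3: A weight on one user's reports.* Let $\mu$ be the finite measure on $(0,\infty)\times Y$ with density

$$\omega(s,y)=s^{-7/4}e^{-C/s-|y|}.$$

Fix the reports of the other users. By (1), $0\le\pi_i\le\Omega$. By Lemma 1(a),

$$|D_i|\le s(\|v_i'\|+|y|)\sqrt{2\Omega/(s\kappa)} .$$

Hence all the integrals below converge absolutely.

Since $s\omega$ vanishes as $s\to0$ and as $s\to\infty$, integration by parts in $s$ gives

$$\int D_i\,d\mu=\int\Big(\frac34-\frac Cs\Big)\pi_i\,d\mu .$$

As a Stieltjes measure in $y$, $d(G_ie^{-|y|})\ge-Ce^{-|y|}dy$. Integration by parts in $y$ therefore gives

$$\int G_iZ_i\,d\mu\le\int\frac Cs\,\pi_i\,d\mu .$$

When $Y=[0,\infty)$, the boundary term at $0$ is nonpositive because $G_i\ge0$ and $\pi_i\ge0$. Adding the two relations yields

$$\int(D_i+G_iZ_i)\,d\mu\le\frac34\int\pi_i\,d\mu . \tag{5}$$

*Step 4: Returning to the profile $v$.* For $A\subseteq\mathcal U$, let the users in $A$ have free parameters, and let each $i\notin A$ report $v_i$. We show by downward induction on $|A|$ that, $\mu^A$-almost everywhere,

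$$\pi_j=0\quad(j\in A),\qquad D_i=0\ \text{ and }\ G_iZ_i\le0\quad(i\notin A).$$

Take $i\notin A$, and use the statement for $A\cup\{i\}$ together with Fubini's theorem. For almost all parameters of $A$, $\pi_i$ vanishes for almost all $(s_i,y_i)$. By Lemma 1(c), it then vanishes for all $(s_i,y_i)$.

Apply (3) with $d=rv_i$ and small $r$ of either sign to get $D_i=0$. Applying it with $d(\xi)=r\xi$ gives $Z_i=0$ in case (i), and $Z_i\le0$ in the other cases. Thus $G_iZ_i\le0$.

Now (4) gives $\sum_{j\in A}\pi_j\le\sum_{j\in A}(D_j+G_jZ_j)$ almost everywhere. This also holds in the initial case $A=\mathcal U$. Integrating and using (5), we obtain

$$\int\sum_{j\in A}\pi_j\,d\mu^A\le\frac34\int\sum_{j\in A}\pi_j\,d\mu^A .$$

The integral is therefore zero, which completes the induction. For $A=\varnothing$, we get $L(v)=-\sum_iD_i=0$. ∎

### D. Proof of Lemma 2

Fix $v_R$. For $\theta\in(0,1]^R$, let each $i\in R$ report $\theta_iv_i$, and let the others report according to $u^k$. All quantities below depend on $\theta$ and $k$. Put

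$$D_i=\theta_i\big(\mathbb Ev_i(x_i)-v_i(x_i^\star)\big),\qquad \varepsilon_k=2\sum_j\|u_j^k\| .$$

By Lemma 1(c), $D_i=\theta_i\,\partial\pi_i/\partial\theta_i$ for almost every $\theta_i$. The definition of $L$ gives

$$L+\sum_{i\in R}D_i\le\varepsilon_k. \tag{6}$$

Let $\eta_i^k(\theta_{-i})$ be the gain of user $i$ when its report is replaced by $u_i^k$. It lies in $[0,\Omega]$ and tends to zero pointwise by hypothesis. Lemma 1(c) gives

$$\pi_i\le\eta_i^k+2\theta_i\|v_i\|+\varepsilon_k. \tag{7}$$

For $A\subseteq R$, let $\int_A$ denote the Lebesgue integral over $\theta_A\in(0,1]^A$, with the other coordinates equal to $1$. We prove by downward induction on $|A|$ that

$$\int_A\Big(L+\sum_{j\in A}\pi_j\Big)\to0\qquad(k\to\infty). \tag{8}$$

The case $A=\varnothing$ is the lemma.

*Step 1: Users with a fixed report.* Let $i\in R\setminus A$, and put $B_i=\|v_i'\|^2/(2\kappa_i)$. Applying (3) at $\theta_i=1$ with $d=-rv_i$ gives

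$$-D_i\le r^{-1}\pi_i\big|_{\theta_i=1-r}+rB_i .$$

Averaging over $r\in[\rho,2\rho]$, where $0<\rho<1/2$, yields

$$(-D_i)^+\le\rho^{-2}\int_0^1\pi_i\,d\theta_i+2\rho B_i .$$

Use (8) for $A\cup\{i\}$, and let $k\to\infty$ and then $\rho\to0$. This shows that $\int_A(-D_i)^+\to0$. By (6), there are functions $E_k\ge0$ with

$$L+\sum_{j\in A}D_j\le E_k,\qquad\int_AE_k\to0. \tag{9}$$

For $A=R$, (9) is (6) itself. For $A=\varnothing$, (9) already proves (8).

*Step 2: Users with a free report.* Let $A\ne\varnothing$, and put

$$\omega=\prod_{l\in A}\frac{1-\theta_l}{\theta_l},\qquad \omega_j=\prod_{l\in A\setminus\{j\}}\frac{1-\theta_l}{\theta_l}.$$

For $j\in A$ and $0<\delta<1/2$, integration by parts gives

$$\int_\delta^1D_j\frac{1-\theta_j}{\theta_j}\,d\theta_j=\int_\delta^1\pi_j\,d\theta_j-(1-\delta)\,\pi_j\big|_{\theta_j=\delta}.$$

Multiply (9) by $\omega$ and integrate over $[\delta,1]^A$, where all the weights are bounded. By (7) and dominated convergence,

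$$\limsup_{k\to\infty}\int_{[\delta,1]^A}\Big(L\omega+\sum_{j\in A}\pi_j\omega_j\Big)\le2\delta\Big(\ln\frac1\delta\Big)^{|A|-1}\sum_{j\in A}\|v_j\| .$$

As $\delta$ decreases to zero, the left side cannot decrease, while the right side tends to zero. So the left side is zero for every $\delta$.

The weights have a positive lower bound on $[\delta,1-\delta]^A$. Outside this box, the integrand in (8) is at most $\Omega$, on a set of measure at most $2|A|\delta$. Letting $\delta\to0$ proves (8). ∎

### E. Proof of Lemma 3

Let $\mathbf a$ maximize $\nu$ over $F$.

*Case (A).* Only $R=\varnothing$ occurs. Take

$$u_j^k(\xi)=\big((3c+2a_j)\xi-\xi^2\big)/k. \tag{10}$$

These valuations belong to $\mathcal V_+$ and have the common slope $3c/k$ at $\mathbf a$. Hence $\mathbf z_\varnothing^k=\mathbf x^\star(u^k)=\mathbf a$. The last assertion of the lemma is the definition of $\Delta=0$.

*Case (B).* The Bernstein polynomials $p_j^k$ of $\nu_j$ on $[0,c]$ are concave and converge uniformly to $\nu_j$. Take

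$$u_j^k(\xi)=\gamma_k\big(p_j^k(\xi)-p_j^k(0)-\xi^2/k+M_k\xi\big).$$

Choose $M_k$ large enough that all slopes are positive, and then $\gamma_k>0$ small enough that all slopes are at most $1/k$. On $F$, the function $\gamma_k^{-1}\sum_ju_j^k(x_j)$ differs from $\nu$ by a constant and a term tending uniformly to zero. This proves the first assertion.

Now let $\Delta=0$ and $\mathbf x\in K_R$. Choose $\mathbf q$ with

$$0\le q_j\le(a_j-x_j)^+,\qquad \sum_jq_j=X-\sum_jx_j .$$

This is possible because $\sum_ja_j=X$. Then $\mathbf x+\mathbf q\in F_R$, while $\mathbf a-\mathbf q\in K$ has the same total as $\mathbf x$. The $\nu_0$ terms cancel, so concavity of the $\nu_j$ gives

$$\nu(\mathbf x+\mathbf q)+\nu(\mathbf a-\mathbf q)\ge\nu(\mathbf x)+\nu(\mathbf a).$$

Since $\mathbf a$ maximizes $\nu$ over $K$, it follows that $\nu(\mathbf x+\mathbf q)\ge\nu(\mathbf x)$. ∎

### F. Proof of Theorem 3

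Existence for $\Delta>0$ is Theorem 4(i). For the other assertions, consider a compensating mechanism, and suppose that $\Delta=0$ or that it is an exchange mechanism.

Take $u^k$ from Lemma 3. We show by induction on $|R|$ that, for every $v_R$,

$$\limsup_{k\to\infty}\big[\mathbb E\nu(\mathbf x)-\nu(\mathbf x^\star)\big]\le0\quad\text{along the profiles }(v_R,u^k). \tag{11}$$

By (1), the induction hypothesis for the sets $R\setminus\{i\}$ gives the hypothesis of Lemma 2. For $R=\varnothing$, that hypothesis is vacuous. Hence $L\to0$, and Lemma 1(a) shows that $x_i-x_i^\star\to0$ in probability for every $i\in R$.

For large $k$, every slope of a user in $R$ exceeds every slope of a user outside $R$. A user outside $R$ can therefore have $x_j^\star>0$ only if all users in $R$ are at their caps.

*Case i: $|R|c\ge X$.* Then $x_j^\star=0$ for $j\notin R$, and $\sum_{i\in R}x_i^\star=X$. Feasibility gives

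$$\sum_{j\notin R}x_j\le\sum_{i\in R}(x_i^\star-x_i).$$

Thus $\mathbf x-\mathbf x^\star\to0$ in probability. Since $\nu$ is bounded and uniformly continuous, (11) follows.

*Case ii: $|R|c<X$.* Then $\mathbf x^\star=\mathbf z_R^k$, and $x_i\to c$ in probability for $i\in R$. By compactness and continuity, $\limsup\mathbb E\nu(\mathbf x)$ is at most $\max_{K_R}\nu$. For an exchange mechanism, it is at most $\max_{F_R}\nu$. Under either supposition, Lemma 3 gives (11).

For $R=\mathcal U$, the profile is constant and arbitrary. Then (11) and (1) give $L=0$. ∎

### G. Proof of Theorem 4

(i) Since $\mathbf x^\dagger\notin F$, we always have $\mathbf x^\dagger\ne\mathbf x^\star$ and $\ell>0$. The CCM maximizes

$$\sum_jv_j(x_j)+\frac\Delta N\,\mathbf 1[\mathbf x=\mathbf x^\dagger]$$

over $K$. The utility of user $i$ is this expression, computed with its true valuation and the others' reports, minus $h_i(v_{-i})$. Hence truthful reporting is optimal.

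If the benchmark is run, all gains are zero. Otherwise $\pi_i=\Delta/N-\ell$, and (1) gives

$$\pi_c\ge\Delta-\ell-N(\Delta/N-\ell)=(N-1)\ell .$$

Any profile multiplied by a small enough positive constant has $\ell<\Delta/N$. So the CCM is nontrivial.

(ii) Use the profiles (10), which satisfy $\mathbf x^\star(u^k)=\mathbf a$ for any cap. By (1), $\sum_i\pi_i(u^k)\le\Delta$.

Fix a user $i$ and a number $0<r'<r$. Put $b=\min(c,X)$, which exceeds $x_i^\dagger$, and define

$$d(\xi)=\frac{r'\xi}{b-x_i^\dagger},\qquad w^k=(u_i^k+d,u^k_{-i}).$$

Then $W(u^k)\to0$, $W(w^k)\to d(b)$, and $\ell(w^k)\to r'$. For large $k$, the mechanism therefore selects $\mathbf x^\dagger$ at $w^k$. Applying (2) at $w^k$ with the perturbation $-d$ gives

$$\pi_i(u^k)\ge-d(x_i^\dagger)+W(w^k)-W(u^k)\to r'.$$

Summing over $i$ yields $Nr'\le\Delta$. Letting $r'$ increase to $r$ completes the proof. ∎
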